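\documentclass[letterpaper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pt}{\partial_t}
\newcommand{\pnu}{\partial_\nu}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{A short proof of a local insensitizing result with tangential gradient
terms for a reaction-diffusion equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
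\maketitle

\begin{abstract}
Santos, Carre\~no and Morales proved that insensitizing controls exist for a
reaction-diffusion equation with dynamic boundary conditions and a sentinel
containing the tangential gradient of the state. Their theorem holds in
dimensions two and three, for zero initial data, small sources that vanish
exponentially at the initial time, and a control region that meets the interior
observation region. We give a short proof of it, for a slightly larger range of
power nonlinearities. The controlled state is sought as the uncontrolled state
plus a correction supported in the interior. The tangential gradient then
becomes a known source term, and only one heat equation has to be controlled.
This is done with the Riesz representation theorem and one contraction. The
proof needs no Carleman estimate for a coupled system or in spaces of negative
order, and no inverse mapping theorem.
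\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb{R}^d$ whose boundary
$\Gamma$ is of class $C^2$, with outward normal $\nu$. We write
$Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$, and likewise
$Q_\omega$ and $\Sigma_{\mathcal G}$ for the cylinders over
$\omega\subseteq\Omega$ and $\mathcal G\subseteq\Gamma$. For potentials
$R\in L^\infty(Q)$ and $R_\Gamma\in L^\infty(\Sigma)$, the system under study is
\begin{align}
\label{eq:system}
\begin{cases}
\pt y-\Delta y+Ry+|y|^{p-1}y=f+\mathbf{1}_\omega v&\text{in }Q,\\
\pt y_\Gamma+\pnu y-\Delta_\Gamma y_\Gamma+R_\Gamma y_\Gamma
 +|y_\Gamma|^{q-1}y_\Gamma=f_\Gamma&\text{on }\Sigma,\\
y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)(\cdot,0)=(\tau_1\tilde y^0,\tau_2\tilde y^0_\Gamma)
 &\text{in }\Omega\times\Gamma.
\end{cases}
\end{align}
The sources $f,f_\Gamma$ are known, $v$ is the control, and the initial state
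is an unknown perturbation of zero. To open sets $\mathcal O\subseteq\Omega$
and $\mathcal G\subseteq\Gamma$ we attach the \emph{sentinel}
\begin{align}
\label{eq:Phi}
\Phi(y,y_\Gamma):=\frac12\iint_{Q_{\mathcal O}}|y|^2\,dx\,dt
+\frac12\iint_{\Sigma_{\mathcal G}}|\nabla_\Gamma y_\Gamma|^2\,dS\,dt .
\end{align}

\begin{definition}
\label{def:insen}
A control $v\in L^2(Q_\omega)$ insensitizes $\Phi$ if, for every
$(\tilde y^0,\tilde y^0_\Gamma)$ of norm one in $L^2(\Omega)\times L^2(\Gamma)$,
the value of $\Phi$ on the solution of \eqref{eq:system} satisfies
\[
\frac{\partial\Phi}{\partial\tau_1}\bigg|_{\tau_1=\tau_2=0}
=\frac{\partial\Phi}{\partial\tau_2}\bigg|_{\tau_1=\tau_2=0}=0 .
\]
\end{definition}

Problems of this kind go back to J.-L. Lions \cite{Lions}. For semilinear heat
equations with Dirichlet conditions, the approximate problem was solved by
Bodart and Fabre \cite{BF} and the exact one by de Teresa \cite{dT}; see
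\cite{BGP} for superlinear terms. Guerrero \cite{Gu} treated a sentinel
containing the gradient of the state.

For dynamic boundary conditions, the basic Carleman estimate is due to Maniar,
Meyries and Schnaubelt \cite{MMS}. Zhang, Yin and Gao \cite{ZYG} applied it to
a sentinel without derivatives. The sentinel \eqref{eq:Phi} was insensitized by
Santos, Carre\~no and Morales \cite{SCM}. They combine the estimate of
\cite{MMS} with a second one, in Sobolev spaces of negative order, to obtain a
Carleman estimate for a cascade system with a second-order coupling on
$\Gamma$. They then control the linear cascade system and apply an inverse
mapping theorem in weighted spaces. Later work on stochastic equations
\cite{BBEO,BEMR,BER} also goes through the controllability of a coupled system.
We know of no other proof of the theorem of \cite{SCM}, and our purpose is to
give a simpler one.

\subsection{Functional setting}

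We regard a pair $(y,y_\Gamma)$ as a single function $y$ on $\overline\Omega$,
which carries the measure $d\mu:=dx+dS$. The same convention applies to $f$ and
$R$. Let $\LL^k:=L^k(\overline\Omega,\mu)$, and let $(\cdot,\cdot)$ and
$\|\cdot\|$ be the scalar product and the norm of $\LL^2$. For $k=1,2$ put
\[
\HH^k:=\{(y,y_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):\ y|_\Gamma=y_\Gamma\}.
\]
The dual of $\HH^1$ is $\HH^{-1}\supset\LL^2$, with pairing
$\langle\cdot,\cdot\rangle$. The parabolic spaces are
\begin{align*}
\WW&:=H^1(0,T;\HH^{-1})\cap L^2(0,T;\HH^1)\hookrightarrow C^0([0,T];\LL^2),\\
\EE&:=H^1(0,T;\LL^2)\cap L^2(0,T;\HH^2)\hookrightarrow C^0([0,T];\HH^1).
\end{align*}
Define bounded symmetric operators $A,K:\HH^1\to\HH^{-1}$ by
\begin{align*}
\langle Ay,w\rangle&:=\int_\Omega\nabla y\cdot\nabla w\,dx
 +\int_\Gamma\nabla_\Gamma y\cdot\nabla_\Gamma w\,dS,\\
\langle Ky,w\rangle&:=\int_{\mathcal O}yw\,dx
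 +\int_{\mathcal G}\nabla_\Gamma y\cdot\nabla_\Gamma w\,dS .
\end{align*}
Thus $Ay=(-\Delta y,\pnu y-\Delta_\Gamma y_\Gamma)$ for $y\in\HH^2$. With
$r:=p$ in $\Omega$ and $r:=q$ on $\Gamma$, set
\[
\cL:=\pt+A+R,\qquad \cL^*:=-\pt+A+R,\qquad
N(y):=|y|^{r-1}y,\qquad N'(y):=r|y|^{r-1}.
\]
The equations in \eqref{eq:system} now read $\cL y+N(y)=f+\mathbf{1}_\omega v$,
and $\Phi(y)=\frac12\int_0^T\langle Ky,y\rangle\,dt$.

\subsection{Main result}

We work under two standing assumptions.
\begin{itemize}
\item[{\bf (H1)}] The sets $\omega\Subset\Omega$, $\mathcal O\subseteq\Omega$
and $\mathcal G\subseteq\Gamma$ are open, and
$\omega\cap\mathcal O\neq\emptyset$.
\item[{\bf (H2)}] We have $d\in\{2,3\}$ and $2<p,q<\infty$, with $p\le4$ if
$d=3$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Under {\bf (H1)} and {\bf (H2)}, there are $M,\delta>0$ with the following
property. Whenever
\begin{align}
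\label{eq:small}
\|e^{M/t}(f,f_\Gamma)\|_{L^2(0,T;\LL^2)}\le\delta,
\end{align}
some control $v\in L^2(Q_\omega)$ insensitizes $\Phi$ for the system
\eqref{eq:system}.
\end{theorem}

This contains \cite[Theorem 1.2]{SCM}, where it is also assumed that $p,q>5/2$,
and that $q\le4$ if $d=3$.

As usual, it is enough to solve the optimality system (see
Lemma~\ref{lem:criterion})
\begin{align}
\label{eq:opt:y}
\cL y+N(y)&=f+\mathbf{1}_\omega v, & y(0)&=0,\\
\label{eq:opt:z}
\cL^*z+N'(y)z&=Ky, & z(0)&=z(T)=0 .
\end{align}
Let $\bar y$ solve \eqref{eq:opt:y} with $v=0$. We look for $y=\bar y+h$, where
$h\in\EE$ vanishes at $t=0$ and is supported in a compact subset of
$\omega\cap\mathcal O$. Every such $h$ is produced by a control, namely
\begin{align}
\label{eq:v}
v:=\cL h+N(\bar y+h)-N(\bar y).
\end{align}
Moreover $Kh=h$, because $h$ lives in $\mathcal O$ and is zero on $\Gamma$. So
all that is left of \eqref{eq:opt:y}--\eqref{eq:opt:z} is
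\begin{align}
\label{eq:reduced}
\cL^*z+N'(\bar y+h)z=K\bar y+h,\qquad z(0)=z(T)=0 .
\end{align}
This is a null control problem for one equation, with control $h$. The
second-order coupling, which is the main obstacle in \cite{SCM}, survives only
in the known source $K\bar y$.

The devices we use have a history. Controlling the second equation directly and
then recovering the true control from the first is the fictitious control
method; see Gonz\'alez-Burgos and P\'erez-Garc\'{\i}a \cite{GP} and Duprez and
Lissy \cite{DL}. Ervedoza, Lissy and Privat \cite[Theorem 1.14]{ELP} use the
state as a control for the adjoint state in an insensitizing problem for domain
variations. We construct $h$ by the weighted duality method of \cite{FI}, and,
as in \cite{DL}, it inherits its regularity from the adjoint equation. The
fixed point on the source term follows Liu, Takahashi and Tucsnak \cite{LTT}.
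Our contribution is to notice that the splitting $y=\bar y+h$ removes the
boundary coupling, and to solve \eqref{eq:reduced} with powers of a single time
weight and no weighted estimate for $z$.

Section~\ref{sec:existence} recalls the well-posedness theory and justifies the
optimality system. Section~\ref{sec:carleman} states the Carleman estimate of
\cite{MMS} for one equation without sources. It is the only control-theoretic
input, and it is also an input of \cite{SCM}; a proof is given in
Appendix~\ref{app} for completeness. Section~\ref{sec:null} solves the linear
version of \eqref{eq:reduced}, Section~\ref{sec:proof} proves
Theorem~\ref{thm:main}, and Section~\ref{sec:comments} contains two comments.

\section{Existence and uniqueness results}
\label{sec:existence}

\subsection{Elementary results}

By {\bf (H2)} and the Sobolev theorem,
\begin{align}
\label{eq:sobolev}
\HH^1\hookrightarrow L^{p+1}(\Omega)\times L^{q+1}(\Gamma),\qquad
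H^1(\Omega)\hookrightarrow L^{2(p-1)}(\Omega),\qquad
\HH^2\hookrightarrow\LL^\infty .
\end{align}
We have $|N'(u)-N'(\tilde u)|\le C(|u|+|\tilde u|)^{r-2}|u-\tilde u|$
pointwise. Hence, if $\|u\|_{\HH^1},\|\tilde u\|_{\HH^1}\le\ell$, H\"older's
inequality and the first embedding give
\begin{align}
\label{eq:lip}
\|(N'(u)-N'(\tilde u))z\|_{\HH^{-1}}
\le C(\ell^{p-2}+\ell^{q-2})\,\|u-\tilde u\|_{\HH^1}\|z\|_{\HH^1}.
\end{align}
Since $N'(0)=0$, the choice $\tilde u=0$ bounds $N'(u)z$. The energy
\[
E(y):=\frac12\langle Ay,y\rangle+\int_{\overline\Omega}\frac{|y|^{r+1}}{r+1}\,d\mu
\]
is convex and $C^1$ on $\HH^1$, with derivative $A+N$. Extended by $+\infty$,
it is lower semicontinuous on $\LL^2$. We use three standard facts.

\begin{proposition}
\label{prop:wp}
\leavevmode
\begin{itemize}
\item[(a)] For $g\in L^2(0,T;\HH^{-1})$ and $u^0\in\LL^2$, the problem
$\cL u=g$, $u(0)=u^0$ has a unique solution $u\in\WW$, which depends
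continuously on the data. The same holds for $\cL^*$ with data at $t=T$.
\item[(b)] If $g\in L^2(0,T;\LL^2)$ and $u^0\in\HH^1$, then
$\|u\|_{\EE}\le C(\|g\|_{L^2(0,T;\LL^2)}+\|u^0\|_{\HH^1})$.
\item[(c)] For $F\in L^2(0,T;\LL^2)$ and $y^0\in\LL^2$, the problem
$\cL y+N(y)=F$, $y(0)=y^0$ has a unique solution
$y\in C^0([0,T];\LL^2)\cap H^1_{\rm loc}((0,T];\LL^2)$ with $E(y)\in L^1(0,T)$.
If $y^0\in\HH^1$, then $\pt y\in L^2(0,T;\LL^2)$ and $E(y)$ is absolutely
continuous on $[0,T]$, with $\frac{d}{dt}E(y)=(F-Ry-\pt y,\pt y)$.
\end{itemize}
\end{proposition}

Part (a) is Lions' theorem \cite[Chapter 3]{LM}. Part (b) is maximal regularity
for the self-adjoint operator $A$ with domain $\HH^2$; see
\cite[Propositions 2.1 and 2.4]{MMS}.\footnote{A $C^2$ boundary is enough to
identify the domain. If $u\in\HH^1$ and $Au\in\LL^2$, then
$\Delta u\in L^2(\Omega)$ and $u_\Gamma\in H^1(\Gamma)$, so
$\pnu u\in L^2(\Gamma)$ by Ne\v{c}as' theorem \cite[Theorem 4.24]{McL}. Hence
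$\Delta_\Gamma u_\Gamma\in L^2(\Gamma)$, and elliptic regularity gives first
$u_\Gamma\in H^2(\Gamma)$ and then $u\in H^2(\Omega)$.}
Part (c) is Brezis' theorem on gradient flows of convex functionals with a
Lipschitz perturbation \cite[Theorem 3.6 and Proposition 3.12]{Br}. It shows
that \eqref{eq:system} is solvable for all the data allowed in
Definition~\ref{def:insen}.

The uncontrolled state $\bar y$ satisfies, by (c),
\[
\frac{d}{dt}\Big(E(\bar y)+\frac12\|\bar y\|^2\Big)
=(f-R\bar y+\bar y,\pt\bar y)-\|\pt\bar y\|^2\le C(\|f\|^2+\|\bar y\|^2).
\]
Since $\bar y(0)=0$, Gronwall's lemma yields
\begin{align}
\label{eq:free}
\|\bar y(t)\|_{\HH^1}\le C\|f\|_{L^2(0,t;\LL^2)},\qquad 0\le t\le T .
\end{align}

\subsection{The optimality system}

The following criterion is classical \cite{Lions,BF}. We prove it because the
perturbations are only in $\LL^2$ and $N$ is not Lipschitz, so that the
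differentiability of $\Phi$ has to be checked.

\begin{lemma}
\label{lem:criterion}
Let $f\in L^2(0,T;\LL^2)$ and $v\in L^2(Q_\omega)$, and let $y$ solve
\eqref{eq:opt:y}. If some $z\in\WW$ satisfies \eqref{eq:opt:z}, then $v$
insensitizes $\Phi$.
\end{lemma}

\begin{proof}
Fix $w^0\in\LL^2$. For $\tau\ne0$, let $y+\tau w_\tau$ be the solution with the
same right-hand side as $y$ and initial state $\tau w^0$. Then
\[
\cL w_\tau+a_\tau w_\tau=0,\qquad w_\tau(0)=w^0,\qquad
a_\tau:=\int_0^1N'(y+\sigma\tau w_\tau)\,d\sigma\ge0 .
\]
Multiplying by $w_\tau$ and using Gronwall's lemma, we get, uniformly in $\tau$,
\begin{align}
\label{eq:wtau}
\|w_\tau\|_{L^2(0,T;\HH^1)}^2+\iint a_\tau w_\tau^2\,d\mu\,dt\le C .
\end{align}
The function $(a,b)\mapsto\int_0^1|a+\sigma b|^{r-1}d\sigma$ is continuous,
homogeneous of degree $r-1$ and positive away from the origin. So
$(|y|+|\tau w_\tau|)^{r-1}\le Ca_\tau$, and therefore
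\[
|a_\tau-N'(y)|\le C(|y|+|\tau w_\tau|)^{r-2}|\tau w_\tau|
\le C(1+a_\tau)|\tau w_\tau| .
\]
By \eqref{eq:wtau}, $(a_\tau-N'(y))w_\tau\to0$ in $L^1(0,T;\LL^1)$ as
$\tau\to0$. Test the equation of $w_\tau$ with $\zeta\in C^1([0,T];\HH^2)$ such
that $\zeta(T)=0$. Since $\zeta$ is bounded, we find
\begin{align}
\label{eq:limit}
\int_0^T\langle\cL^*\zeta+N'(y)\zeta,w_\tau\rangle\,dt
\longrightarrow(w^0,\zeta(0)).
\end{align}
These $\zeta$ are dense in $\{\zeta\in\WW:\zeta(T)=0\}$. Both sides of
\eqref{eq:limit} are bounded linear functionals of $\zeta\in\WW$, uniformly in
$\tau$, by \eqref{eq:wtau}, \eqref{eq:lip} and $y\in L^\infty(0,T;\HH^1)$. We
may thus take $\zeta=z$, which gives $\int_0^T\langle Ky,w_\tau\rangle\,dt\to0$.
Consequently
\[
\frac{\Phi(y+\tau w_\tau)-\Phi(y)}{\tau}
=\int_0^T\langle Ky,w_\tau\rangle\,dt+\tau\Phi(w_\tau)\longrightarrow0 .
\]
Apply this to $w^0=(\tilde y^0,0)$ and to $w^0=(0,\tilde y^0_\Gamma)$.
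\end{proof}

\section{A Carleman inequality for a single equation}
\label{sec:carleman}

Fix nonempty open sets $\omega'\Subset\omega_0\Subset\omega\cap\mathcal O$. By
\cite[Lemma 1.1]{FI}, there is $\eta\in C^2(\overline\Omega)$ with
\[
\eta>0\ \text{in }\Omega,\qquad \eta=0\ \text{on }\Gamma,\qquad
\nabla\eta\ne0\ \text{on }\overline\Omega\setminus\omega',\qquad \max\eta=1 .
\]
For $\lambda,s>0$, let
\[
\alpha(x):=e^{2\lambda}-e^{\lambda\eta(x)},\qquad
\xi(t):=\frac st+\frac s{T-t}.
\]
Let $\cP_0:=\{\psi\in\EE:\cL\psi=0\}$ be the space of strong solutions of the
homogeneous equation.

\begin{proposition}[Maniar, Meyries and Schnaubelt]
\label{prop:carleman}
For every sufficiently large $\lambda$ there are $s,C>0$ such that
\begin{align}
\label{eq:carleman}
\int_0^T\xi^3\|e^{-\xi\alpha}\psi\|^2\,dt
\le C\iint_{Q_{\omega_0}}\xi^3e^{-2\xi\alpha}|\psi|^2\,dx\,dt
\qquad\forall\,\psi\in\cP_0 .
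\end{align}
\end{proposition}

This is the zeroth-order part of \cite[Lemma 3.2]{MMS}, with $m=2$ there, after
reversing time and rescaling $s$. The boundary is taken smooth in \cite{MMS};
Appendix~\ref{app} shows that $C^2$ is enough.

\section{Null controllability of the linear equation}
\label{sec:null}

From now on,
\[
\theta:=\frac{1}{\min\{p,q\}-1}\in(0,1).
\]

\subsection{Observability inequality}

\begin{proposition}
\label{prop:obs}
There are $M,C>0$ such that, with $\rho(t):=e^{-M/t}$,
\begin{align}
\label{eq:obs}
\|\rho\psi\|_{\EE}^2\le C\iint_{Q_{\omega_0}}\rho^{1+\theta}|\psi|^2\,dx\,dt
\qquad\forall\,\psi\in\cP_0 .
\end{align}
\end{proposition}

\begin{proof}
We have $\max\alpha/\min\alpha=1+e^{-\lambda}$. Apply
Proposition~\ref{prop:carleman} with $\lambda$ so large that this ratio is less
than $2/(1+\theta)$, and choose $M$ with
\[
s\max\alpha<M<\frac{2s\min\alpha}{1+\theta}.
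\]
Then $|\rho'|^2\le C\xi^3e^{-2\xi\alpha}$ for $t\le T/2$, and
$\xi^3e^{-2\xi\alpha}\le C\rho^{1+\theta}$ for all $t$. So \eqref{eq:carleman}
bounds $\int_0^{T/2}\|\rho'\psi\|^2dt$ by the right-hand side of
\eqref{eq:obs}. The same bound follows for the integral over $(T/2,T)$, because
the energy estimate gives $\|\psi(t)\|^2\le C\int_{T/4}^{T/2}\|\psi\|^2$ for
$t\ge T/2$. Finally, $\cL(\rho\psi)=\rho'\psi$ and $(\rho\psi)(0)=0$, so
$\|\rho\psi\|_{\EE}\le C\|\rho'\psi\|_{L^2(0,T;\LL^2)}$ by
Proposition~\ref{prop:wp}(b).
\end{proof}

\subsection{Null controllability}

This $M$ is the constant of Theorem~\ref{thm:main}. Fix
$\chi\in C_c^\infty(\omega\cap\mathcal O)$ with $\chi\ge0$ and $\chi=1$ on
$\omega_0$. Let $\YY$ be the Banach space of sources $g$ with
\[
\|g\|_{\YY}:=\|g/\rho\|_{L^2(0,T;\HH^{-1})}<\infty .
\]

\begin{proposition}
\label{prop:null}
There is a bounded linear map $g\mapsto(u_g,z_g)$ from $\YY$ to $\EE\times\WW$
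such that, with $h_g:=\chi\rho^\theta u_g$,
\begin{align}
\label{eq:linear}
\cL^*z_g=g+h_g,\qquad z_g(0)=z_g(T)=0 .
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:obs}, the form
$[\varphi,\psi]:=\iint_Q\chi\rho^{1+\theta}\varphi\psi\,dx\,dt$ is a scalar
product on $\cP_0$, and $\psi\mapsto\rho\psi$ extends to a bounded operator $J$
from the completion $\cP$ into $\EE$. By the Riesz theorem there is
$\varphi_g\in\cP$, depending linearly and boundedly on $g$, with
\[
[\varphi_g,\psi]=-\int_0^T\langle g/\rho,J\psi\rangle\,dt
\qquad\forall\,\psi\in\cP .
\]
Put $u_g:=J\varphi_g$. For $\psi\in\cP_0$, the left-hand side equals
$\iint_Qh_g\psi\,dx\,dt$ by continuity, and the right-hand side equals
$-\int_0^T\langle g,\psi\rangle\,dt$. Let $z_g\in\WW$ solve $\cL^*z_g=g+h_g$
with $z_g(T)=0$. Integration by parts gives
\[
(z_g(0),\psi(0))=\int_0^T\langle g+h_g,\psi\rangle\,dt=0
\qquad\forall\,\psi\in\cP_0 .
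\]
Here $\psi(0)$ is an arbitrary element of $\HH^1$, which is dense in $\LL^2$.
Hence $z_g(0)=0$.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:small} with $\delta\le1$. The constants below do not depend on
$f$ or $\delta$. Since $\rho$ is increasing, \eqref{eq:free} gives
\[
\|\bar y(t)\|_{\HH^1}\le C\delta\rho(t),\qquad\text{hence}\qquad
\|K\bar y\|_{\YY}\le C_0\delta .
\]

\noindent$\bullet$ \textit{Step 1: Solution of \eqref{eq:reduced}.} On the
closed ball $\mathbb B\subset\YY$ with center $0$ and radius $2C_0\delta$,
define
\[
\cF(g):=K\bar y-N'(y_g)z_g,\qquad y_g:=\bar y+h_g .
\]
Let $g,\tilde g\in\mathbb B$. From $\EE\hookrightarrow C^0([0,T];\HH^1)$ and
$\rho\le\rho^\theta$ we get, at each time,
\[
\|y_g\|_{\HH^1}\le C\delta\rho^\theta,\qquad
\|y_g-y_{\tilde g}\|_{\HH^1}\le C\rho^\theta\|g-\tilde g\|_{\YY}.
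\]
We apply \eqref{eq:lip} with $\ell=C\rho^\theta$. The choice of $\theta$ ensures
that $(\ell^{p-2}+\ell^{q-2})\rho^\theta\le C\rho$, so
\begin{align*}
\|\cF(g)-\cF(\tilde g)\|_{\HH^{-1}}
&\le\|N'(y_g)z_{g-\tilde g}\|_{\HH^{-1}}
 +\|(N'(y_g)-N'(y_{\tilde g}))z_{\tilde g}\|_{\HH^{-1}}\\
&\le C\rho\,\big(\delta\|z_{g-\tilde g}\|_{\HH^1}
 +\|g-\tilde g\|_{\YY}\|z_{\tilde g}\|_{\HH^1}\big).
\end{align*}
Dividing by $\rho$ and taking the norm in $L^2(0,T)$, we obtain
\[
\|\cF(g)-\cF(\tilde g)\|_{\YY}\le C_1\delta\|g-\tilde g\|_{\YY}.
\]
Fix $\delta$ with $C_1\delta\le1/2$. Since $\cF(0)=K\bar y$ has norm at most
$C_0\delta$, the map $\cF$ is a contraction of $\mathbb B$ into itself. Let $g$
be its fixed point. By \eqref{eq:linear}, $h:=h_g$ and $z:=z_g$ solve
\eqref{eq:reduced}.

\smallskip
\noindent$\bullet$ \textit{Step 2: The control.} The function
$h=\chi\rho^\theta u_g$ belongs to $\EE$, and it vanishes at $t=0$ and outside
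$\operatorname{supp}\chi$. Put $y:=\bar y+h$ and define $v$ by \eqref{eq:v}.
Then $v$ also vanishes outside $\operatorname{supp}\chi\subset\omega$; in
particular, it has no boundary component. We have $\cL h\in L^2(0,T;\LL^2)$ and
\[
|N(y)-N(\bar y)|\le p\,(|\bar y|+|h|)^{p-1}\,|h|\qquad\text{in }Q .
\]
By \eqref{eq:sobolev}, $(|\bar y|+|h|)^{p-1}\in L^\infty(0,T;L^2(\Omega))$ and
$h\in L^2(0,T;L^\infty(\Omega))$. Hence $v\in L^2(Q_\omega)$, and $y$ is the
solution of \eqref{eq:opt:y}. Since $Ky=K\bar y+h$, equation \eqref{eq:reduced}
is \eqref{eq:opt:z}. By Lemma~\ref{lem:criterion}, $v$ insensitizes $\Phi$.
\end{proof}

\section{Further comments}
\label{sec:comments}

\subsection{On the optimality system}

In \cite[(1.8)]{SCM}, the equation for $z$ is printed with the potential
$r|y|^{r-2}y$ in place of $N'(y)=r|y|^{r-1}$, and with the opposite sign in the
boundary coupling. Lemma~\ref{lem:criterion} is proved directly from
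Definition~\ref{def:insen}, so Theorem~\ref{thm:main} does not depend on that
formula.

\subsection{Other sentinels}

We used only that $K:\HH^1\to\HH^{-1}$ is bounded and symmetric, and that
$Kh=h$ for $h$ supported in $\operatorname{supp}\chi$. Theorem~\ref{thm:main}
therefore remains true if $\int_{\mathcal G}|\nabla_\Gamma y_\Gamma|^2dS$ is
replaced by any bounded quadratic form on $H^1(\Gamma)$, such as the form
$\int_{\mathcal G}|y_\Gamma|^2dS$ of \cite{ZYG}. The proof does not cover the
sentinel with $|\nabla y|^2$ in place of $|y|^2$ on $\mathcal O$, proposed in
\cite[Section 6.2]{SCM}, for which $Kh=-\Delta h$.

\appendix

\section{Proof of the Carleman inequality}
\label{app}

This appendix can be skipped by a reader who accepts
Proposition~\ref{prop:carleman}, as \cite{SCM} does. It is the argument of
\cite{FI,MMS}, shortened by keeping $\lambda$ fixed.

\smallskip
\noindent$\bullet$ \textit{Step 1: The weight.} Let $\phi:=e^{\lambda\eta}$ and
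$X:=\nabla\phi$. On $\Gamma$, the function $\phi$ is constant and $X=-b\nu$
with $b:=|X|>0$. The Hessian of $\phi$ is
$\phi''=\phi(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda\eta'')$. Fix any
$\lambda$ such that $\lambda|\nabla\eta|^2>2|\eta''|$ on
$\overline\Omega\setminus\omega'$. With $m=\lambda^2\phi|\nabla\eta|^2$, we then
have
\begin{align}
\label{eq:convex}
2\phi''+m\,\mathrm{Id}>0\quad\text{and}\quad 2\phi''(X,X)-m|X|^2>0
\qquad\text{on }\overline\Omega\setminus\omega' .
\end{align}
These inequalities survive a uniformly small continuous change of $m$, so we
may assume that $k:=\Delta\phi+m\in C^1(\overline\Omega)$. Let
$\kappa:=\max_\Gamma b$. The constants below are independent of $s\ge T$, and
\begin{align}
\label{eq:xi}
\xi\ge1,\qquad \xi^2+|\xi\xi'|+|\xi''|\le Cs^{-1}\xi^3 .
\end{align}

\noindent$\bullet$ \textit{Step 2: Conjugation.} For $\psi\in\cP_0$, the
function $w:=e^{-\xi\alpha}\psi\in\EE$ vanishes exponentially at $t=0$ and
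$t=T$. Writing bulk and boundary components as pairs, set
\[
Bw:=Aw-\xi^2\big(|X|^2w,\,0\big)+\xi'\alpha w,\qquad
Dw:=\big(2X\cdot\nabla w+kw,\ \kappa w_\Gamma\big).
\]
The equation $\cL\psi=0$ becomes
\begin{align}
\label{eq:conj}
Bw+\pt w+\xi Dw=\xi\big(mw,\,(\kappa-b)w_\Gamma\big)-Rw .
\end{align}
Taking squared norms gives $(Bw,\pt w+\xi Dw)\le C\xi^2\|w\|^2$. Integration by
parts in time yields
\[
\int_0^T(Bw,\pt w)\,dt=\iint_Q\xi\xi'|X|^2w^2\,dx\,dt
-\frac12\int_0^T\xi''(\alpha w,w)\,dt,
\]
and the divergence theorem yields $|(\alpha w,Dw)|\le C\|w\|^2$. Hence, by
\eqref{eq:xi},
\begin{align}
\label{eq:cross}
\int_0^T(\xi I_1+\xi^3I_2)\,dt\le\frac Cs\int_0^T\xi^3\|w\|^2\,dt,
\end{align}
where $I_1:=(Aw,Dw)$ and $I_2:=-\int_\Omega|X|^2w\,Dw\,dx$.

\smallskip
\noindent$\bullet$ \textit{Step 3: Positivity.} Integration by parts in space
gives
\begin{align*}
I_1&=\int_\Omega\big(2\phi''(\nabla w,\nabla w)+m|\nabla w|^2
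 +w\nabla k\cdot\nabla w\big)\,dx\\
&\quad+\int_\Gamma\big(b|\pnu w|^2+(\kappa-b)|\nabla_\Gamma w|^2
 +(\kappa-k)w\,\pnu w\big)\,dS,\\
I_2&=\int_\Omega\big(2\phi''(X,X)-m|X|^2\big)w^2\,dx+\int_\Gamma b^3w^2\,dS .
\end{align*}
By \eqref{eq:convex} and Young's inequality, there is $c>0$ such that
\[
I_1\ge-C\|w\|^2-C\int_{\omega'}|\nabla w|^2\,dx,\qquad
I_2\ge c\|w\|^2-C\int_{\omega'}w^2\,dx .
\]
For $s$ large, \eqref{eq:cross} and \eqref{eq:xi} therefore imply
\begin{align}
\label{eq:almost}
\int_0^T\xi^3\|w\|^2\,dt\le C\iint_{Q_{\omega'}}
\big(\xi^3w^2+\xi|\nabla w|^2\big)\,dx\,dt .
\end{align}
Finally, take $\beta\in C_c^\infty(\omega_0)$ with $\beta=1$ on $\omega'$.
Multiplying the bulk component of \eqref{eq:conj} by $\xi\beta^2w$ and
integrating by parts, we find
\[
\iint_Q\xi\beta^2|\nabla w|^2\,dx\,dt
\le C\iint_{Q_{\omega_0}}\big(\xi^3w^2+\xi^2|w|\,|\beta\nabla w|\big)\,dx\,dt .
\]
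By Young's inequality, the gradient term in \eqref{eq:almost} is at most
$C\iint_{Q_{\omega_0}}\xi^3w^2\,dx\,dt$. This proves \eqref{eq:carleman}.\qed

\end{document}
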